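# Long-Run Optimization of Nonuniformly Hyperbolic Systems via Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the long-run average of a cost $F(x,A)$ over the parameters $A$ of a $C^2$ system of differential equations and over its trajectories in an isolated compact invariant set. For a generic Lipschitz cost, either the optimum is one equilibrium or periodic orbit, unchanged by small perturbations of the cost, or every ergodic optimal measure has a zero Lyapunov exponent besides that of the flow direction. Uniform hyperbolicity is not assumed. Thus the optimum on the Lorenz attractor is stationary or periodic for an open dense set of Lipschitz costs, and in dimension three a generic optimum has zero entropy. For a fixed parameter an analogous alternative holds for $C^1$ costs.

**Key words:** Exact penalization, Long-run average cost, Periodic optimization, Lyapunov exponents, Lorenz attractor, Nonsmooth analysis.

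**Mathematics Subject Classification (2020):** 49N20, 37D25, 37C27.

## 1. Introduction

Dem'yanov, Giannessi and Karelin [1] proposed to find optimal parameters of a differential system by adding the norm of its residual to the cost. On a fixed time interval this penalty is exact under boundedness assumptions (see [2]). The general bounds for the penalty parameter grow exponentially with the horizon, so they say nothing about long-run averages. A long-run problem returns within reach of the method if its solution is periodic. Hunt and Ott [3] conjectured that this is typical for chaotic systems (for the Lorenz equations see the computations in [4, 5]).

For generic Lipschitz costs the conjecture was proved by Contreras [6] for expanding maps, and by Huang, Lian, Ma, Xu and Zhang [7] for uniformly hyperbolic maps and flows. These proofs use sub-actions. The existence of a Lipschitz sub-action is a horizon-independent form of exactness of the penalty (see [8]). Later results concern expanding Thurston maps [9], classes of symbolic systems [10, 11] and stably hyperbolic systems [12]. Geometric Lorenz attractors were approached in [13] through their hyperbolic subsets. We know of no such theorem for general nonuniformly hyperbolic flows, or for the Lorenz attractor itself.

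Here we show that much less exactness is enough: a horizon-independent penalty on a set that carries a fixed large part of the optimal measure. Pesin blocks are such sets (see Section 2). In Section 3 we deduce that, for a $C^2$ system on an isolated invariant set and a generic Lipschitz cost, a hyperbolic optimal measure is stationary or periodic. Section 4 treats $C^1$ costs for a fixed parameter. In Section 5 a long-run problem with a unique hyperbolic stationary or periodic optimum is reduced to one penalized problem on a finite interval. Unlike in [1], the initial state is free.

## 2. Closing trajectories of systems with parameters

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be of class $C^2$, and let $Q\subset\mathbb R^n$ and $\mathcal A\subset\mathbb R^m$ be compact. Put $X=Q\times\mathcal A$ and $y=(x,A)$, and consider the system

$$\dot x=f(x,A),\qquad \dot A=0. \tag{1}$$

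We identify $f$ with $(f,0)$ and cut it off outside a neighbourhood of $X$. Then (1) has a flow $S_t$ whose first and second derivatives are bounded by $Ce^{\omega|t|}$ for some $\omega>0$. Write $y_t=S_ty$. Let $K$ be the set of points whose entire trajectory lies in $X$. **Throughout the paper we assume that $K$ is isolated:**

$$\emptyset\ne K\subset(\operatorname{int}Q)\times\mathcal A. \tag{2}$$

This holds, for example, if $Q$ is a trapping region for every $A\in\mathcal A$.

Let $\mathcal L$ be the Banach space of Lipschitz functions on $X$ with norm $\|G\|=\max|G|+\operatorname{Lip}G$. By a *measure* we mean an invariant Borel probability measure on $K$. The long-run problem is

$$\beta(G):=\min_\mu\int G\,d\mu , \tag{3}$$

and its minimizers are called *optimal*. By the Krylov–Bogolyubov argument, $\beta(G)$ is the limit as $T\to\infty$ of the least value of $T^{-1}\int_0^TG(y_t)\,dt$ over trajectory segments in $X$. Almost all ergodic components of an optimal measure are optimal, and $A$ is almost everywhere constant for an ergodic measure.

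A *cycle* is a nonconstant periodic trajectory $\gamma\subset K$. Its least period $P(\gamma)$ is at least some constant $P_0>0$ [14]. Let $d_\gamma$ be the distance to $\gamma$ and $\langle G\rangle_\gamma$ the time average of $G$ over $\gamma$. The *excess* of $\gamma$ is

$$E_G(\gamma):=P(\gamma)\big(\langle G\rangle_\gamma-\beta(G)\big)\ge0 .$$

Let $W_t=W_t(y)$ be the $n\times n$ fundamental matrix of $\dot w=f_x(y_t)w$, with $W_0=I$. It gives each ergodic measure $n$ Lyapunov exponents. If the measure is not an equilibrium, the direction $f$ has exponent zero, and the measure is *hyperbolic* if the other $n-1$ exponents are nonzero. An equilibrium is hyperbolic if all $n$ exponents are nonzero.

For $\chi>0$ and $\ell\ge1$, the *block* $\Lambda(\chi,\ell)$ consists of the points $y\in K$ that admit a splitting $\mathbb R^n=V^-\oplus\mathbb Rf(y)\oplus V^+$, with projections $\Pi^-,\Pi^0,\Pi^+$, such that for all $t\in\mathbb R$ and $s\ge0$

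$$\begin{gathered}\|W_{t+s}\Pi^-W_t^{-1}\|,\ \|W_{t-s}\Pi^+W_t^{-1}\|\le\ell e^{\chi|t|/4-\chi s},\\ |f(y_t)|\ge\ell^{-1}e^{-\chi|t|/4}.\end{gathered} \tag{4}$$

These conditions are closed, so blocks are compact. The space $V^-$ (respectively $V^+$) consists exactly of the vectors $v$ with $|W_tv|=O(e^{-\chi|t|})$ as $t\to+\infty$ (respectively $t\to-\infty$). Hence the splitting is unique, invariant and continuous on a block.

We use the following standard consequence of the Oseledets theorem [15]. If $\mu$ is ergodic, hyperbolic and not an equilibrium, and $\chi$ is less than the moduli of its nonzero exponents, then $\mu(\Lambda(\chi,\ell))\to1$ as $\ell\to\infty$.

The first lemma is a quantitative form of Katok's closing lemma [16] (for flows with equilibria see also [17]). It says that on a block the mismatch of the endpoints is an exact penalty, with a parameter independent of the horizon.

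LEMMA 1. *Let $\Lambda$ be a block and $h>0$. There is $C$ with the following property. If $P\ge h$, both $y$ and $y_P$ lie in $\Lambda$, and $r=|y_P-y|\le1/C$, then there is a cycle $\gamma$ with $P(\gamma)\le P+Cr$ and*

$$0\le E_G(\gamma)\le\int_0^P\big(G(y_t)-\beta(G)\big)\,dt+C\|G\|\,r\qquad\forall G\in\mathcal L. \tag{5}$$

*Proof.* Write $y_t=(x_t,A)$, suppress $A$, and put $\hat t=\min\{t,P-t\}$. Applying (4) at $y$ or at $y_P$, we may replace $|t|$ there by $\hat t$ for $t\in[0,P]$. We seek $w(t)\in\mathbb R^n$ and $\theta(t)\in\mathbb R$ with

$$\frac d{dt}(x_t+w)=(1+\theta)f(x_t+w),\qquad w(0)-w(P)=x_P-x_0. \tag{6}$$

The first equation reads $\dot w=f_x(x_t)w+\theta f(x_t)+g$, where

$$g=(1+\theta)\big[f(x_t+w)-f(x_t)\big]-f_x(x_t)w. \tag{7}$$

For a given continuous $g$, this linear equation is solved by

$$\begin{aligned}
w(t)={}&W_t\xi^-+W_tW_P^{-1}\xi^++ce^{-\chi t}f(x_t)\\
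&+\int_0^tW_t\Pi^-W_s^{-1}g(s)\,ds-\int_t^PW_t\Pi^+W_s^{-1}g(s)\,ds,\\
\theta(t)f(x_t)={}&-c\chi e^{-\chi t}f(x_t)-W_t\Pi^0W_t^{-1}g(t),
\end{aligned}$$

with any $\xi=(\xi^-,\xi^+,c)\in V^-(y)\times V^+(y_P)\times\mathbb R$. The contribution of $\xi$ to $w(0)-w(P)$ is

$$\mathcal B\xi=(I-W_P)\xi^-+(W_P^{-1}-I)\xi^++c\big(f(y)-e^{-\chi P}f(y_P)\big).$$

The map $\mathcal B$ acts between $n$-dimensional spaces. We claim that its inverse is uniformly bounded for small $r$. Otherwise take a sequence with $r\to0$, $|\xi|=1$ and $\mathcal B\xi\to0$, and pass to the limit. If $P\to\infty$, we get $\xi^--\xi^++cf(y)=0$, so $\xi=0$. If $P$ converges, the limit point is periodic. The three terms of $\mathcal B\xi$ then lie in the three spaces of its splitting, so each vanishes, and (4) again gives $\xi=0$. This proves the claim.

Thus the boundary condition determines $\xi$. Put $|g|_\kappa=\max_te^{\kappa\hat t}|g(t)|$. From (4) and

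$$\int_0^Pe^{-\chi|t-s|}e^{-\chi\hat s/2}\,ds\le4\chi^{-1}e^{-\chi\hat t/2}$$

we obtain $|(w,\theta)|_{\chi/2}\le C(r+|g|_\chi)$. The map (7) vanishes at the origin. On the ball of radius $\varrho$ it is $C\varrho$-Lipschitz from the norm $|\cdot|_{\chi/2}$ to the norm $|\cdot|_\chi$. For small $r$ the contraction principle gives a solution of (6) with

$$|w(t)|+|\theta(t)|\le Cre^{-\chi\hat t/2}.$$

After the time change $dt'=(1+\theta)\,dt$, the curve $x_t+w(t)$ is a closed trajectory of duration at most $P+Cr$. It is nonconstant by (4) and lies in $Q$ by (2). So it covers a cycle $\gamma$ one or more times, and

$$E_G(\gamma)\le\int_0^P\big(G(x_t+w)-\beta(G)\big)(1+\theta)\,dt .$$

This implies (5). □

Now fix a small absolute constant $\tau>0$ and a block $\Lambda=\Lambda(\chi,\ell)$. The symbol $O(\tau)$ hides absolute constants only. The letter $C$ denotes constants that may depend on the system, on $\tau$, on $\Lambda$ and on the ball of costs under consideration. A radius is *small* if it is below a threshold of the same kind. Put $\Lambda'=\Lambda(\chi,\ell e^{\chi/4})$, so that $S_{[-1,1]}\Lambda\subset\Lambda'$.

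Call $z\in K$ *regular* if $|f(z)|\ge1/(2\ell)$. For such $z$ put

$$D(z,r)=\{y\in\mathbb R^{n+m}:\ |y-z|<r,\ y-z\perp f(z)\}.$$

Choose $h\le\min\{1/3,\tau P_0\}$ and $r_0>0$ so small that two conditions hold. First, $z\in K$ is regular whenever the arc $S_{[0,h]}z$ comes within $r_0$ of $\Lambda$. Second, for regular $z$ the map $(t,y)\mapsto S_ty$ is a diffeomorphism of $(-3h,3h)\times D(z,r_0)$ onto an open set, bi-Lipschitz uniformly in $z$. Then, for small $r$ and $|t|\le2h$,

$$|y-z_t|\le r\ \Longrightarrow\ y=S_{t'}y',\quad y'\in D(z,Cr),\quad|t'-t|\le Cr. \tag{8}$$

We say that $y$ *slides* to $y'$.

The *flux* of a measure $\mu$ through a Borel set $B\subset D(z,r_0)$ is $\sigma(B)=\mu(S_{[0,t]}B)/t$. It does not depend on $t\in(0,2h]$. By (8), a compact set $Y\subset\Lambda$ within a small distance $r$ of the arc $S_{[0,h]}z$ slides onto a set $B$ with

$$B\subset\Lambda'\cap D(z,Cr),\qquad\mu(Y)\le(1+\tau)h\,\sigma(B). \tag{9}$$

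We divide every cycle $\gamma$ into $\lceil P(\gamma)/h\rceil\le(1+\tau)P(\gamma)/h$ *arcs* of equal duration, and call their initial points *nodes*. The duration of an arc lies in $[h/(1+\tau),h]$.

LEMMA 2. *Let $\mu$ be ergodic and optimal for $G$. Let $B\subset\Lambda'\cap D(z,r_0)$ have positive flux and diameter at most $r$, where $r$ is small. Then there is a cycle $\gamma$ with*

$$P(\gamma)\le(1+2\tau)/\sigma(B),\qquad E_G(\gamma)\le Cr .$$

*Proof.* Let $P(y)\ge h$ be the first return time to $B$, and put

$$U(y)=\int_0^{P(y)}\big(G(y_t)-\beta(G)\big)\,dt .$$

By Kac's formula, the means of $P$ and $U$ for the normalized flux on $B$ are $1/\sigma(B)$ and $0$. By Lemma 1 for the block $\Lambda'$, we have $U+Cr\ge0$.

Markov's inequality shows that $P>(1+\tau)/\sigma(B)$ on a proportion at most $1/(1+\tau)$ of $B$, and that $U+Cr>3Cr/\tau$ on a proportion at most $\tau/3$. These proportions sum to less than one. Apply Lemma 1 at a point outside both sets, noting that $Cr\le\tau h\le\tau/\sigma(B)$. □

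## 3. Long-run parametric problems: the case of a Lipschitz functional

Let $\mathcal P$ be the open set of all $F\in\mathcal L$ with the following property: one equilibrium or cycle carries the only optimal measure for every cost near $F$. The next observation goes back to [18].

LEMMA 3. *If an equilibrium or a cycle $\gamma$ is optimal for $G$, then $G+\varepsilon d_\gamma\in\mathcal P$ for every $\varepsilon>0$.*

*Proof.* Let $P>0$ be a period of $\gamma$ and let $H\in\mathcal L$. Compare $P^{-1}\int_0^PH(y_t)\,dt$ with the same average started at a nearest point of $\gamma$. Integrating, we get for every measure $\mu$

$$\Big|\int H\,d\mu-\langle H\rangle_\gamma\Big|\le\int\min\{2\max|H|,\ C_\gamma\operatorname{Lip}(H)\,d_\gamma\}\,d\mu. \tag{10}$$

If $\|H\|$ is small, the right-hand side is at most $\frac\varepsilon2\int d_\gamma\,d\mu$. Hence only $\gamma$ is optimal for $G+\varepsilon d_\gamma+H$. □

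The following lemma is the main step. Nothing is known about trajectories while they are outside $\Lambda$, and the proportion $\tau$ of such times need not be small compared with the radius of the ball.

LEMMA 4. *Let $\mathcal U\subset\mathcal L$ be an open ball. Suppose that every $G\in\mathcal U$ has an optimal measure with $\mu(\Lambda)\ge1-\tau$. Then some $G\in\mathcal U$ has an optimal cycle.*

*Proof.* Assume that no $G\in\mathcal U$ has an optimal cycle. Passing to an ergodic component, choose for each $G\in\mathcal U$ an ergodic optimal measure $\mu_G$ with $\mu_G(\Lambda)\ge1-\tau$. Let $\mathcal U$ have centre $F_0$ and radius $5\varepsilon\Delta$, where $\Delta=1+\operatorname{diam}X\ge\|d_\gamma\|$. We shall often use the implication

$$G'\ge G+td_\gamma\ \Longrightarrow\ t\int d_\gamma\,d\mu_{G'}\le\beta(G')-\beta(G). \tag{11}$$

*Step 1: a cycle with very small excess.* We show that for all $p\ge1$ and $\delta>0$ there are a cost $F_1$ and a cycle $\gamma$ such that

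$$\|F_1-F_0\|\le\varepsilon\Delta,\qquad E_{F_1}(\gamma)P(\gamma)^p\le\delta. \tag{12}$$

Let a cycle $\gamma$ have period $P$ and excess $E$ for a cost $G$. Suppose that $G'=G+td_\gamma\in\mathcal U$, and put $r=E/(\tau tP)$. Since $\beta(G')\le\langle G\rangle_\gamma$, (11) gives $\int d_\gamma\,d\mu_{G'}\le\tau r$. So $\Lambda\cap\{d_\gamma\le r\}$ has measure at least $1-2\tau$.

If $r$ is small, apply (9) to the arc whose $r$-neighbourhood contains the largest part of this set, and then apply Lemma 2. We get a cycle $\gamma'$ with

$$P(\gamma')\le2P,\qquad E_{G'}(\gamma')\le C_1E/(tP).$$

Choose $t=C_14^p/P$. Then $E_{G'}(\gamma')\le4^{-p}E$, and $r$ is small whenever $E$ is.

Lemma 2, applied near a point in the support of $\mu_{F_0}|_\Lambda$, gives a cycle whose excess $E^{(0)}$ for $F_0$ is as small as we wish. Start from it and repeat the above operation. The periods and excesses satisfy $P^{(j)}\le2^jP^{(0)}$ and $E^{(j)}\le4^{-pj}E^{(0)}$. Hence the second inequality in (12) is reached after finitely many steps.

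Until then $P^{(j)}>4^j(\delta/E^{(0)})^{1/p}$. So the numbers $t$ used have sum at most $2C_14^p(E^{(0)}/\delta)^{1/p}$. For small $E^{(0)}$ this sum is below $\varepsilon$. Thus all the costs stay in $\mathcal U$, and (12) follows.

*Step 2: a bound on the flux.* Put $M=(1+\tau)^p$. If some cycle $\gamma'$ has $P(\gamma')\le P(\gamma)/(1+\tau)$ and $E_{F_1}(\gamma')\le ME_{F_1}(\gamma)$, replace $\gamma$ by $\gamma'$. This preserves (12), and it can happen only finitely often since periods are at least $P_0$. Fix the final $\gamma$, and put $N=P(\gamma)$ and $E=E_{F_1}(\gamma)>0$. Then

$$E_{F_1}(\gamma')\le ME\ \Longrightarrow\ P(\gamma')>N/(1+\tau). \tag{13}$$

Set

$$a=E/N\le E/P_0,\qquad\rho=M^{1/4}E,\qquad R=M^{1/2}E .$$

The constants $C$ below do not depend on $p$, $\delta$ or the cycles. We take first $p$ large, so that $M$ is large. Then we take $\delta$ so small that $ME\le M\delta P_0^{-p}$ is a small radius, less than $1$.

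Call $G\in\mathcal U$ *admissible* if $G\ge F_1$ and $\beta(G)\le\beta(F_1)+C_0a$, where $C_0=1+4/h$. For such $G$ and any cycle $\gamma'$,

$$E_{F_1}(\gamma')\le E_G(\gamma')+C_0aP(\gamma'). \tag{14}$$

For admissible $G$ and regular $z$, the flux of $\mu_G$ satisfies

$$\sigma\big(\Lambda'\cap D(z,M^{3/4}E)\big)\le(1+4\tau)/N. \tag{15}$$

Indeed, otherwise Lemma 2 and (14) give a cycle with period at most $N/(1+\tau)$ and $F_1$-excess at most $CM^{3/4}E+C_0E\le ME$. This contradicts (13).

*Step 3: a superlinear estimate.* Let $G$ be admissible, let $\mu=\mu_G$, and let $\Gamma$ be a cycle with

$$P(\Gamma)\le(1+O(\tau))N,\qquad q:=\int d_\Gamma\,d\mu\le M^{1/8}E. \tag{16}$$

Note that $q>0$, since $\Gamma$ is not optimal. Put $r=q/\tau$. Call a node $z$ of $\Gamma$ *single* if it is regular and $\Gamma\cap D(z,R)=\{z\}$. Let $Y$ be the set of points of $\Lambda$ within distance $r$ of an arc that starts at a single node. We claim that

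$$\mu(Y)\ge1-O(\tau), \tag{17}$$

and that, with $\alpha=3\chi/(8\omega)$, there is a cycle $\gamma'$ such that

$$P(\gamma')\le\tfrac32N,\qquad\langle G\rangle_{\gamma'}-\beta(G)\le\frac{Cq}N\Big(\frac qR\Big)^\alpha. \tag{18}$$

This step will be used only twice, so the constants in $O(\tau)$ remain absolute.

For $y\in\Lambda$, let $k(y)$ be the number of points of $\Gamma$ in $D(y,C_2R)$, where $C_2$ is a large constant. Each arc meets this disc at most once. By (9), (15) and (16),

$$\int_\Lambda k\,d\mu\le\frac{(1+\tau)P(\Gamma)}h\cdot(1+\tau)h\cdot\frac{1+4\tau}N\le1+O(\tau).$$

The set $Y_0=\Lambda\cap\{d_\Gamma\le r\}$ has measure at least $1-2\tau$, and $k\ge1$ on it by (8).

If $y\in Y_0\setminus Y$, then $y$ is within $r$ of a point $z_t$, where $0\le t\le h$ and $z$ is a regular node that is not single. Take $z'\ne z$ in $\Gamma\cap D(z,R)$. Both $z_t$ and $z'_t$ slide into $D(y,C_2R)$. They give distinct points because the flow-box chart at $z$ is injective. Thus $k\ge2$ on $Y_0\setminus Y$, and (17) follows.

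Define $L>0$ by $e^{2\omega L}=R/r$. The set $Z=Y\cap S_LY\cap S_{-L}Y$ has measure at least $1-O(\tau)$. Keep only those of its points at which $A$ has its $\mu$-almost sure value. By (9), the part of $Z$ near a suitable arc slides onto a set $B\subset\Lambda'\cap D(z,Cr)$ with $\sigma(B)\ge(1-O(\tau))/N$. Let us show that

$$\operatorname{diam}B\le Cr(r/R)^\alpha. \tag{19}$$

Take $y,y'\in B$ and put $v=y'-y\in\mathbb R^n$. By the definition of $Z$, the point $y_L$ is within $Cr$ of $\zeta_t$ for a single node $\zeta$ and some $|t|\le2h$. The point $y'_L$ is within $Cr$ of some $\zeta'\in\Gamma$. Therefore

$$|\zeta'-\zeta_t|\le Ce^{\omega L}r=C\sqrt{rR}.$$

Since $r/R\le M^{-3/8}/\tau$, the point $\zeta'$ slides into $D(\zeta,R)$, and so it slides to $\zeta$ itself. Hence $\zeta'=\zeta_{t'}$ with $|t'-t|\le C\sqrt{rR}$.

As $R\le1$, Taylor's formula gives

$$|y'_L-y_L-(t'-t)f(y_L)|\le Cr,\qquad|y'_L-y_L-W_L(y)v|\le Ce^{\omega L}r^2\le Cr.$$

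Apply $\Pi^+W_L^{-1}$, which annihilates $f(y_L)$. By (4) for $\Lambda'$,

$$|\Pi^+v|\le Cre^{-3\chi L/4}=Cr(r/R)^\alpha .$$

The same argument at time $-L$ bounds $|\Pi^-v|$. Finally, $v\perp f(z)$ and $f(y)$ is almost parallel to $f(z)$, so $|v|\le2|\Pi^-v+\Pi^+v|$. This proves (19).

Lemma 2 now gives a cycle $\gamma'$ with $P(\gamma')\le(1+O(\tau))N\le\frac32N$ and $E_G(\gamma')\le Cq(q/R)^\alpha$. By (14) and (13), $P(\gamma')>N/(1+\tau)$. This proves (18).

*Step 4: controlling the period.* A cycle of period $\frac32N$ does not satisfy (16), so Step 3 cannot yet be repeated. We remove this obstacle by perturbing the cost near the single nodes $z^i$ of $\gamma$.

The boxes $S_{[0,h/2]}D(z^i,\rho)$ are pairwise disjoint. Indeed, if the boxes of $z^i$ and $z^j$ meet, then by (8) the trajectory of $z^j$ meets $D(z^i,C\rho)\subset D(z^i,R)$ at a time $|t|\le h/2+C\rho$. It must do so at $z^i$. This time is shorter than an arc, so $i=j$.

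Fix a Lipschitz function $\eta\ge0$ supported in $[0,h/2]$ with integral $1$. Fix a Lipschitz function $\vartheta$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define

$$\psi_i(S_ty)=\eta(t)\,\vartheta(|y-z^i|/\rho)$$

on the $i$-th box, and $\psi_i=0$ elsewhere. Choose weights $b_i\in(0,2a]$ that minimize

$$\beta\Big(F_1+\varepsilon d_\gamma+\sum_ib_i\psi_i\Big)-\frac aN\sum_i\log b_i, \tag{20}$$

and put $G=F_1+\varepsilon d_\gamma+\sum_ib_i\psi_i$. The minimum exists, since the first term is continuous and bounded and the second tends to $+\infty$ as a weight tends to $0$.

By disjointness, $\|\sum b_i\psi_i\|\le Ca/\rho\le\varepsilon\Delta$. The integral of each $\psi_i$ along $\gamma$ is $1$, so

$$\langle G\rangle_\gamma\le\beta(F_1)+C_0a. \tag{21}$$

Thus $G$ is admissible. By (11), $\int d_\gamma\,d\mu_G\le C_0a/\varepsilon$, so Step 3 applies with $\Gamma=\gamma$.

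For the flux of $\mu_G$, put

$$m_i=\sigma\big(\Lambda'\cap D(z^i,\rho/2)\big),\qquad u_i=\sigma\big(D(z^i,\rho)\setminus\Lambda'\big).$$

By (17) and (9), $\sum m_i\ge(1-O(\tau))/h$. The sets $S_{[0,h/2]}(D(z^i,\rho)\setminus\Lambda')$ are disjoint and miss $\Lambda$, so $\sum u_i\le2\tau/h$. There are at most $(1+\tau)N/h$ nodes. Hence $m_i-u_i\ge(1-O(\tau))/N$ for some $i$, which we now fix. Together with (15), this gives $u_i\le O(\tau)/N$ and

$$\pi:=\int\psi_i\,d\mu_G=(1+O(\tau))/N. \tag{22}$$

Replace $b_i$ in (20) by any $b\in(0,2a]$. By minimality, every measure $\nu$ satisfies

$$\int G\,d\nu-\beta(G)+(b-b_i)\int\psi_i\,d\nu\ \ge\ \frac aN\log\frac b{b_i}. \tag{23}$$

For $\nu=\mu_G$ this says that $b_i$ minimizes $b\pi-(a/N)\log b$ on $(0,2a]$. So $b_i=a/(N\pi)=(1+O(\tau))a$, and we may take $b=(1\pm\tau)b_i$ in (23). We obtain

$$\int G\,d\nu-\beta(G)\le\frac{\tau^2a}N\ \Longrightarrow\ \int\psi_i\,d\nu=\frac{1+O(\tau)}N. \tag{24}$$

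Now let $\gamma'$ be any cycle with

$$P(\gamma')\le\tfrac32N,\qquad\langle G\rangle_{\gamma'}-\beta(G)\le\tau^2a/N. \tag{25}$$

Since $G\ge F_1+\varepsilon d_\gamma$,

$$\varepsilon P(\gamma')\langle d_\gamma\rangle_{\gamma'}\le P(\gamma')\big(\langle G\rangle_{\gamma'}-\beta(F_1)\big)\le CE.$$

Suppose that $\gamma'$ meets $D(z^i,\rho)$ at a point $y$ with $|y-z^i|\ge\rho/2$. Since $z^i$ is single and the chart is bi-Lipschitz, $d_\gamma(y_t)\ge\rho/C$ for $0\le t\le h/2$. This contradicts the last estimate, because $\rho=M^{1/4}E$.

So each passage of $\gamma'$ through the box contributes exactly $1$ to the integral of $\psi_i$. This integral is therefore an integer. By (24) it equals $(1+O(\tau))P(\gamma')/N$, which lies in $(0,2)$. So it equals $1$, and

$$P(\gamma')=(1+O(\tau))N\quad\text{for every cycle satisfying (25).} \tag{26}$$

*Step 5: the contradiction.* Apply (18) with $\Gamma=\gamma$, $q\le Ca$ and $a/R\le M^{-1/2}/P_0$. It gives a cycle satisfying (25), with strict inequality for the mean.

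Let $\Gamma$ minimize $\langle G\rangle_\Gamma$ among the cycles of period at most $\frac32N$. A minimizer exists: the cycles of a minimizing sequence eventually satisfy (25) and meet $D(z^i,\rho)$, so their limit is not an equilibrium. By (26), $P(\Gamma)=(1+O(\tau))N$.

For $0\le t\le\varepsilon$ put

$$G_t=G+td_\Gamma,\qquad e(t)=\langle G\rangle_\Gamma-\beta(G_t),\qquad q_t=\int d_\Gamma\,d\mu_{G_t}.$$

Each $G_t$ lies in $\mathcal U$. It is admissible by (21), since $\beta(G_t)\le\langle G\rangle_\Gamma\le\langle G\rangle_\gamma$. The function $e$ is convex and nonincreasing, with $e(0)\le Ca$ and $e'(t)=-q_t$ almost everywhere. It is positive because $G_t$ has no optimal cycle.

For $t\ge\varepsilon/2$, (11) gives $q_t\le e(0)/t\le Ca$. So Step 3 applies to $G_t$ and $\Gamma$. The resulting cycle $\gamma'$ has period at most $\frac32N$, and therefore

$$\langle G_t\rangle_{\gamma'}\ge\langle G\rangle_{\gamma'}\ge\langle G\rangle_\Gamma .$$

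By (18) and $N\ge P_0$,

$$e(t)/R\le C\big(-e'(t)/R\big)^{1+\alpha}\qquad\text{for almost all }t\in[\varepsilon/2,\varepsilon].$$

Thus the positive function $(e/R)^{\alpha/(1+\alpha)}$ has derivative at most $-1/C$ on an interval of length $\varepsilon/2$. But it is bounded by $(Ca/R)^{\alpha/(1+\alpha)}$, which tends to $0$ as $M\to\infty$. This is a contradiction for large $M$. □

We can now state the main result.

THEOREM 1. *Let $f\in C^2$ and let (2) hold. Every $F$ in a residual subset of $\mathcal L$ has one of the following two properties.*

(a) *$F\in\mathcal P$. That is, one parameter value and one equilibrium or cycle give the unique solution of (3) for all costs near $F$.*

(b) *No equilibrium or cycle is optimal, and every ergodic optimal measure has at least two zero Lyapunov exponents.*

*Proof.* For a block $\Lambda$, let $\mathcal E(\Lambda)$ be the set of costs that have an optimal measure with $\mu(\Lambda)\ge1-\tau$. This set is closed, even under uniform convergence, because weak limits of optimal measures are optimal and $\Lambda$ is compact. By Lemmas 4 and 3, every open ball contained in $\mathcal E(\Lambda)$ meets $\mathcal P$. So $\mathcal E(\Lambda)\setminus\mathcal P$ is closed and nowhere dense.

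Let $\mathcal E_k$ be the closed set of costs that have an optimal equilibrium or an optimal cycle of period at most $k$. By Lemma 3, $\mathcal E_k\setminus\mathcal P$ is closed and nowhere dense.

Remove from $\mathcal L$ all the sets $\mathcal E_k\setminus\mathcal P$ and $\mathcal E(\Lambda(1/j,\ell))\setminus\mathcal P$, where $k,j,\ell$ are positive integers. A remaining cost outside $\mathcal P$ has no optimal equilibrium or cycle. It has no other hyperbolic ergodic optimal measure either, since such a measure gives mass at least $1-\tau$ to one of these blocks. □

COROLLARY 1. *Under the assumptions of Theorem 1, suppose that every ergodic measure not carried by an equilibrium or a cycle is hyperbolic. Then $\mathcal P$ is open and dense in $\mathcal L$.*

*Proof.* Alternative (b) cannot occur. □

This applies to isolated singular hyperbolic sets in $\mathbb R^3$. Over such a set the tangent space splits into a uniformly contracted line and a plane in which area is uniformly expanded. So at most one exponent can vanish.

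The attractor of the Lorenz equations with parameters $(10,28,8/3)$ is robustly singular hyperbolic (Tucker [19]; see also [20]). Thus Corollary 1 holds when $Q$ is a small trapping neighbourhood of this attractor and $\mathcal A$ is this parameter value or a small compact neighbourhood of it.

COROLLARY 2. *Under the assumptions of Theorem 1, let $n=3$. For a residual set of $F\in\mathcal L$, every optimal measure has zero entropy.*

*Proof.* This is clear in case (a). In case (b), an ergodic optimal measure has either no positive exponent or no negative one. Its entropy vanishes by Ruelle's inequality [15] for the flow or for its inverse. The ergodic decomposition gives the general case. □

## 4. Long-run problems: the case of a smooth functional

In this section $\mathcal A$ is a single point. Let $C^1$ be the Banach space of continuously differentiable functions on $\mathbb R^n$ with finite norm $\sup|F|+\sup|\nabla F|$. Let $\mathcal P^1\subset C^1$ be the open set of costs for which one hyperbolic equilibrium or cycle carries the only optimal measure of every $C^1$-close cost.

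THEOREM 2. *Let $f\in C^2$, let (2) hold, and let $\mathcal A$ be a single point. Every $F$ in a residual subset of $C^1$ either belongs to $\mathcal P^1$ or has no hyperbolic ergodic optimal measure. In particular, $\mathcal P^1$ is open and dense if all ergodic measures are hyperbolic.*

*Proof.* Let $\gamma$ be a hyperbolic equilibrium or cycle. There are $L,u>0$ such that $\max\{d_\gamma(y_L),d_\gamma(y_{-L})\}\ge16d_\gamma(y)$ whenever $d_\gamma(y)\le u$. Take square roots and integrate against any measure $\mu$. This gives

$$2\int\sqrt{d_\gamma}\,d\mu\ge4\int_{\{d_\gamma\le u\}}\sqrt{d_\gamma}\,d\mu ,$$

and therefore

$$\int\sqrt{d_\gamma}\,d\mu\le2\int_{\{d_\gamma>u\}}\sqrt{d_\gamma}\,d\mu\le2u^{-1/2}\int d_\gamma\,d\mu .$$

So the right-hand side of (10) is at most $C_\gamma(\max|H|\cdot\operatorname{Lip}H)^{1/2}\int d_\gamma\,d\mu$.

Suppose that $\gamma$ is optimal for $G\in\mathcal L$. It follows that only $\gamma$ is optimal for $G+\varepsilon d_\gamma+H$, provided $\max|H|\cdot\operatorname{Lip}H$ is small. Hence a $C^1$-bounded sequence that converges uniformly on $X$ to $G+\varepsilon d_\gamma$ eventually lies in $\mathcal P^1$.

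Given $F_0\in C^1$ and $G\in\mathcal L$, extend $G-F_0$ to $\mathbb R^n$ with the same norm and mollify it. This gives $G_j\in C^1$ with

$$G_j\to G\ \text{ uniformly on }X,\qquad\|G_j-F_0\|_{C^1}\le\|G-F_0\|. \tag{27}$$

Suppose that $\mathcal E(\Lambda)$ contains a $C^1$ ball centred at $F_0$. By (27) and closedness under uniform convergence, it contains the Lipschitz ball of the same radius. Lemma 4 gives a cost $G$ arbitrarily close to $F_0$ in $\mathcal L$ with an optimal cycle $\gamma$.

For small $\varepsilon$, the cost $G+\varepsilon d_\gamma$ lies in $\mathcal E(\Lambda)$ and has $\gamma$ as its only optimum. So $\gamma$ meets $\Lambda$ and is hyperbolic. Applying (27) to $G+\varepsilon d_\gamma$, we find a point of $\mathcal P^1$ in the original ball. Thus $(\mathcal E(\Lambda)\cap C^1)\setminus\mathcal P^1$ is closed and nowhere dense.

There are at most countably many hyperbolic equilibria. For each of them, the same approximation shows that the costs outside $\mathcal P^1$ for which it is optimal form a closed nowhere dense set. We conclude as in Theorem 1. □

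## 5. Reduction to a penalized problem on a finite interval

Let $\mathcal A$ again be any compact set, and fix $T\ge1$. For $A\in\mathcal A$, $P\in[1,T]$ and an absolutely continuous closed curve $x:[0,P]\to Q$ with $\dot x\in L^2$, consider the residual used in [1],

$$\varphi(x,A,P)=\Big[\int_0^P|\dot x(t)-f(x(t),A)|^2\,dt\Big]^{1/2},$$

and the penalty function

$$\Psi_\lambda(x,A,P)=\frac1P\int_0^PF(x(t),A)\,dt+\lambda\varphi(x,A,P). \tag{28}$$

THEOREM 3. *Let $f\in C^2$ and let (2) hold. Suppose that the only optimal measure of $F\in\mathcal L$ is carried by a hyperbolic equilibrium or cycle $\gamma$. If $\gamma$ is a cycle, let $T\ge P(\gamma)+1$. Then for all sufficiently large $\lambda$ the minimum of (28) equals $\beta(F)$. Its minimizers are exactly the closed solutions of (1) along $\gamma$ with duration in $[1,T]$.*

*Proof.* The value $\beta(F)$ is attained along $\gamma$, and every other triple with $\varphi=0$ has a larger value. Suppose that there are $\lambda_j\to\infty$ and triples $(x_j,A_j,P_j)$ with $\Psi_{\lambda_j}\le\beta(F)$ and residuals $\varphi_j>0$. Then $\varphi_j\to0$.

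By Gronwall's inequality, the trajectory of $(x_j(0),A_j)$ stays within $C\varphi_j$ of the curve $(x_j,A_j)$. A subsequence therefore converges to a closed trajectory in $X$ with mean cost at most $\beta(F)$. This trajectory must be $\gamma$.

By hyperbolicity, the map $(x,P)\mapsto S_P(x,A)-(x,A)\in\mathbb R^n$ has a surjective derivative at the limit point. The implicit function theorem gives closed trajectories with parameters $A_j$ whose initial points and durations are within $C\varphi_j$ of $x_j(0)$ and $P_j$. They lie in $X$ by (2), so their mean costs are at least $\beta(F)$. Hence

$$\Psi_{\lambda_j}\ge\beta(F)+(\lambda_j-C)\varphi_j>\beta(F)$$

for large $j$, a contradiction. □

If all ergodic measures are hyperbolic, as on the Lorenz attractor, Corollary 1 shows that Theorem 3 applies to an open dense set of Lipschitz costs.

*Remark 1.* Alternative (b) cannot be removed: it holds for every cost when $K$ is an attracting torus with an irrational linear flow. Assumption (2) cannot be removed either. If $Q$ is an aperiodic minimal subset of a hyperbolic set, all ergodic measures on it are hyperbolic and none is periodic.

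*Remark 2.* Several ingredients come from earlier work. Perturbing by the distance to a cycle, and shortening a cycle until it is well separated from itself, are ideas of [18, 6, 7]. Step 1 takes the place of the approximation theorem of Bressaud and Quas [21]. Baire's theorem is applied to countable families of sets of measures in [10]. For uniformly hyperbolic symbolic systems, generic zero entropy is due to Morris [22]. The new part is Lemma 4, where Steps 3–5 deal with the portion of the measure on which no closing estimate is available.

*Remark 3.* The proofs give no bound on the period of the optimal cycle, and the threshold for $\lambda$ in Theorem 3 may depend on $T$. Genericity in Theorem 1 refers to costs that may depend on both $x$ and $A$. We make no claim about genericity in the $C^2$ topology of costs.
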